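# A SHORT PROOF THAT SELECTIVE-OVERLAP Q-LEARNING CONVERGES, FROM A COMMON-TARGET AVERAGING PERSPECTIVE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Selective-Overlap Q-learning (SOQ) picks its bootstrap action with an adaptively chosen subset of its Q-tables and evaluates that action with all of them. Anonymous (2026) proved that every table converges almost surely to the optimal Q-function, however the subsets are chosen. That proof relies on the Robbins–Siegmund theorem and on Tsitsiklis's theorem for asynchronous stochastic approximation. We prove the same statement in under a page, and the only limit theorem we import is the convergence of $L^2$-bounded martingales. The idea is that all tables average the same sequence of targets, so one scalar lemma bounds both their disagreement and their error. The limit superior of the error then satisfies $L\le\gamma L$. We also give a short proof that the estimation bias is monotone in the overlap, and extend this result from two independent Gaussian actions to any number of correlated ones.

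## 1 INTRODUCTION

Q-learning (Watkins & Dayan, 1992) uses one table both to choose the next action and to value it, and Double Q-learning (van Hasselt, 2010) gives these tasks to different tables. SOQ (Anonymous, 2026) keeps $M$ tables, chooses with the mean of a subset, and values with the mean of all $M$. Its convergence theorem lets the subset depend arbitrarily on the tables and on the transition just observed. The obstacle to proving it is that the target can be less accurate than every table.

**Example 1.** *Let $M=2$, and consider a next state with two actions at which $Q^\star=(0,-3)$, $Q^1=(-2,-1)$ and $Q^2=(-2,-5)$. Both tables have error $2$. The first table selects the second action, and the ensemble values it at $-3$, while the optimal value is $0$. The target error is $3\gamma$, which exceeds the table error when $\gamma>2/3$.*

The original proof gets around this in three stages. It first shows that the tables agree in the limit, using a quadratic drift estimate and the theorem of Robbins & Siegmund (1971). It then rewrites their mean as Q-learning with a vanishing perturbation. Finally, it encloses that process between members of a countable family of comparison processes, each of which converges by the theorem of Tsitsiklis (1994). This last citation contains the whole convergence proof of ordinary Q-learning.

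In this paper, we replace all three stages, and both cited theorems, with one fact: a noisy running average is asymptotically no larger than its input. The error of each table entry is such an average, and its input is the same for every table. A difference of two tables therefore has input zero and vanishes. The input of a single table is at most $\gamma$ times the sum of the error and the disagreement, so the error vanishes too. We never reduce SOQ to Q-learning, whose convergence we obtain as the case $M=1$.

## 2 RELATED WORKS

The classical convergence proofs for Q-learning use an action-replay process (Watkins & Dayan, 1992) or asynchronous stochastic approximation (Tsitsiklis, 1994; Jaakkola et al., 1994; Szepesvári & Littman, 1999). Regehr & Ayoub (2021) give an elementary account of the first route, which builds an auxiliary MDP and quotes the Robbins–Monro theorem. Belomestny et al. (2026) control the noise of single-table Q-learning through martingale convergence, as we do.

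For several tables, the standard short argument is that of van Hasselt (2010): show that the tables merge, and treat their difference as a vanishing perturbation. Fujimoto et al. (2018) and Döring et al. (2025) follow it. Its brevity comes from quoting a lemma of Singh et al. (2000) on perturbed sup-norm contractions, which in turn rests on Jaakkola et al. (1994). We keep van Hasselt's order, agreement before accuracy. The cancellation of a common target already appears in Fujimoto et al. (2018), for two tables updated together. The general theorem of Lan et al. (2020) assumes a nonexpansive bootstrap value, and Example 1 shows that SOQ violates this assumption.

Our scalar lemma also has classical sources. With constant input it is the usual averaging lemma (Tsitsiklis, 1994; Szepesvári & Littman, 1999), and without noise it is a standard fact about sequences (see Xu, 2002). Adding the tail of the noise series to the iterate is the perturbed-state device (see Kushner & Yin, 2003). Our contribution is to show that this lemma, stated for an arbitrary input, proves the whole theorem. No vector-valued convergence theorem, Lyapunov function, comparison process or induction over shrinking boxes is needed.

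## 3 THEORETICAL ANALYSIS OF COMMON-TARGET AVERAGING

### 3.1 Selective-Overlap Q-learning

Consider a finite MDP with rewards bounded in absolute value by $R_{\max}$ and discount $\gamma\in[0,1)$. At time $t$, the agent visits a state–action pair $X_t$ and observes a reward $R_t$, a next state $S'_t$ and a termination flag $\tau_t\in\{0,1\}$. A controller picks a nonempty set $\mathcal I_t\subseteq[M]=\{1,\dots,M\}$. Write $\bar Q_t$ for the mean of all tables and $\widetilde Q_t$ for the mean of those in $\mathcal I_t$. With ties broken arbitrarily, the target is

$$
Y_t=R_t+\gamma(1-\tau_t)\,\bar Q_t(S'_t,\hat a_t),\qquad \hat a_t\in\arg\max_a\widetilde Q_t(S'_t,a). \tag{1}
$$

One table $J_t$ is then updated:

$$
Q^i_{t+1}(x)=Q^i_t(x)+\alpha_t(x)\,\mathbf 1\{J_t=i\}\,\big(Y_t-Q^i_t(x)\big). \tag{2}
$$

Here $\alpha_t(X_t)\in[0,1]$ is the gain of the current visit, and $\alpha_t(x)=0$ for $x\ne X_t$.

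The order of sampling is that of Anonymous (2026, Appendix B), described by $\sigma$-fields $\mathcal H_t\subseteq\mathcal G_t\subseteq\mathcal H_{t+1}$. The current tables, the pair $X_t$ and the gain are $\mathcal H_t$-measurable. Given $\mathcal H_t$, the transition has the law of the MDP at $X_t$, so the Bellman equation reads

$$
Q^\star(X_t)=\mathbb E\Big[R_t+\gamma(1-\tau_t)\max_aQ^\star(S'_t,a)\,\Big|\,\mathcal H_t\Big]. \tag{3}
$$

The transition, $\mathcal I_t$ and $\hat a_t$ are $\mathcal G_t$-measurable, and $J_t$ is uniform on $[M]$ given $\mathcal G_t$. The controller is otherwise unrestricted.

### 3.2 Scalar Averaging and Tabular Convergence

We first state the averaging fact. Its input $U_t$ may depend on the entire past and need not converge.

**Lemma 1.** *(Proof in Appendix A.1.) Let $Z_t$, $U_t$ and $\beta_t\in[0,1]$ be uniformly bounded real processes adapted to $(\mathcal H_t)$, with $\sum_t\beta_t=\infty$ and $\sum_t\beta_t^2<\infty$ almost surely. Suppose that, for some constant $C$,*

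$$
|Z_{t+1}-Z_t|\le C\beta_t,\qquad \mathbb E[Z_{t+1}\mid\mathcal H_t]=(1-\beta_t)Z_t+\beta_tU_t .
$$

*Then $\limsup_t|Z_t|\le\limsup_t|U_t|$ almost surely.*

Applying Lemma 1 to $Q^i_t(x)-Q^j_t(x)$ and to $Q^i_t(x)-Q^\star(x)$ gives the main result.

**Theorem 1** (Anonymous, 2026, Theorem 1)**.** *(Proof in Appendix A.2.) In the setting of Section 3.1, suppose that for every state–action pair $x$, almost surely,*

$$
\sum_t\alpha_t(x)=\infty,\qquad\sum_t\alpha_t(x)^2<\infty. \tag{4}
$$

*Then, for every controller and all initial tables,*

$$
\max_{i\in[M]}\|Q^i_t-Q^\star\|_\infty\longrightarrow0\qquad\text{almost surely.}
$$

Since $\alpha_t(x)$ vanishes between visits to $x$, condition (4) is exactly the original hypothesis of infinitely many visits with Robbins–Monro gains on each local clock. The gains may be random, and the overlap $|\mathcal I_t|$ may fluctuate forever.

### 3.3 Monotonicity of the Bias

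Anonymous (2026, Proposition 1) also shows that the bias of a static overlap estimator increases with the overlap. That proof differentiates a closed formula valid for two independent actions. A coupling avoids the calculation and applies more widely.

Let $W_1,\dots,W_M$ be independent $\mathcal N(\mu,\Sigma)$ vectors indexed by $K\ge2$ actions, with $\Sigma$ positive definite. Let $\bar W_N$ be the mean of the first $N$. The estimator selects with $\bar W_N$ and evaluates with $\bar W_M$. By exchangeability, an independently chosen subset of size $N$ gives the same law.

The difference $\bar W_N-\bar W_M$ has covariance $(1/N-1/M)\Sigma$ and is uncorrelated with $\bar W_M$, hence independent of it. Thus $(\bar W_M,\bar W_N)$ has the law of $(V,V+s_NG)$, where $V\sim\mathcal N(\mu,\Sigma/M)$ and $G\sim\mathcal N(0,\Sigma)$ are independent and $s_N=\sqrt{1/N-1/M}$. This is the known correspondence between data splitting and Gaussian randomization (see Rasines & Young, 2023). It gives

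$$
\mathrm{Bias}(N)=\mathbb E\big[V_{a(s_N)}\big]-\max_a\mu_a,\qquad a(s)=\arg\max_a\,(V_a+sG_a), \tag{5}
$$

which makes sense for every real $N\in(0,M]$.

**Proposition 1.** *(Proof in Appendix B.) The bias is continuous and strictly increasing on $(0,M]$, and is positive at $M$. If the means are not all equal, its limit as $N\to0^+$ is negative, so it has exactly one zero.*

Lowering the overlap thus amounts to adding independent noise to the selection while leaving the evaluated values unchanged.

## 4 LIMITATIONS

Theorem 1 is a known result, and we contribute only its proof. Like the original, it concerns tabular learning with bounded rewards and a uniform update index, and it gives no rate. Proposition 1 assumes Gaussian samples and a fixed overlap. We do not revisit the original paper's signal-to-noise analysis.

## 5 CONCLUSION

SOQ converges because its tables average a common target. One scalar lemma turns this observation into both agreement and accuracy, so the full theorem follows directly from martingale convergence.

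## A PROOFS FOR TABULAR CONVERGENCE

We use one textbook theorem: if $(w_t)$ is a martingale difference sequence with $\sum_t\mathbb E[w_t^2]<\infty$, then $\sum_tw_t$ converges almost surely (Williams, 1991, Section 12.1).

### A.1 Proof of Lemma 1

The martingale differences $w_t=Z_{t+1}-\mathbb E[Z_{t+1}\mid\mathcal H_t]$ satisfy $|w_t|\le2C\beta_t$. For each integer $n$, the terms $w_t\mathbf 1\{\beta_0^2+\dots+\beta_t^2\le n\}$ are martingale differences whose squares sum to at most $4C^2n$, so their series converges almost surely. On almost every path, some $n$ makes all the indicators equal to $1$. Hence $\sum_tw_t$ converges almost surely.

Fix a path on which this series converges and $\sum_t\beta_t=\infty$. Put $r_t=\sum_{k\ge t}w_k$ and $z_t=Z_t+r_t$. Then $r_t\to0$, and $r_{t+1}=r_t-w_t$ gives

$$
z_{t+1}=(1-\beta_t)z_t+\beta_t(U_t+r_t).
$$

Take any $c>\limsup_t|U_t|$. For all $t$ beyond some $T$ we have $|U_t+r_t|\le c$, and so

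$$
|z_{t+1}|-c\le(1-\beta_t)\big(|z_t|-c\big).
$$

Since $\prod_{t\ge T}(1-\beta_t)=0$, iteration gives $\limsup_t|Z_t|=\limsup_t|z_t|\le c$. ∎

### A.2 Proof of Theorem 1

Define the error and the disagreement by

$$
e_t=\max_i\|Q^i_t-Q^\star\|_\infty,\qquad d_t=\max_{i,j}\|Q^i_t-Q^j_t\|_\infty .
$$

**Boundedness.** Take a constant $B\ge R_{\max}/(1-\gamma)$ that bounds the initial tables. (If they are random, condition on the $\mathcal H_0$-event that they are bounded by $B$, and let $B\to\infty$ along the integers.) While all entries lie in $[-B,B]$, we have $|Y_t|\le R_{\max}+\gamma B\le B$. Update (2) is a convex combination, so all entries and targets stay in $[-B,B]$.

**The common input.** Any two averages of the tables differ by at most $d_t$. Also, $\widetilde Q_t(S'_t,\hat a_t)=\max_a\widetilde Q_t(S'_t,a)$ is within $e_t$ of $\max_aQ^\star(S'_t,a)$. Hence, whatever the controller does,

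$$
\big|\bar Q_t(S'_t,\hat a_t)-\max_aQ^\star(S'_t,a)\big|\le d_t+e_t .
$$

By (1) and (3), the quantity $u_t=\mathbb E[Y_t\mid\mathcal H_t]-Q^\star(X_t)$ therefore satisfies

$$
|u_t|\le\gamma(d_t+e_t). \tag{6}
$$

**Averaging.** Fix $x$, and put $\beta_t=\alpha_t(x)/M$ and $Z^i_t=Q^i_t(x)-Q^\star(x)$. By (2), $|Z^i_{t+1}-Z^i_t|\le2BM\beta_t$. Condition (2) first on $\mathcal G_t$ and then on $\mathcal H_t$. Since $\beta_t=0$ unless $X_t=x$, we get

$$
\mathbb E[Z^i_{t+1}\mid\mathcal H_t]=(1-\beta_t)Z^i_t+\beta_tu_t . \tag{7}
$$

Neither $\beta_t$ nor $u_t$ depends on $i$. So Lemma 1 applies to $Z^i-Z^j$ with input $0$, and to $Z^i$ with input $u_t$. Taking maxima over the finitely many $i$, $j$ and $x$, and using (6), we obtain almost surely

$$
d_t\to0,\qquad \limsup_te_t\le\limsup_t|u_t|\le\gamma\limsup_te_t .
$$

As $e_t$ is bounded and $\gamma<1$, it follows that $e_t\to0$. ∎

## B PROOF OF PROPOSITION 1

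**Monotonicity.** For each fixed $s\ge0$, the maximizer $a(s)$ is almost surely unique. Let $0\le s<s'$, $a=a(s)$ and $b=a(s')$. By optimality,

$$
(V_a-V_b)+s(G_a-G_b)\ge0,\qquad (V_b-V_a)+s'(G_b-G_a)\ge0 .
$$

Adding $s'$ times the first inequality to $s$ times the second gives $(s'-s)(V_a-V_b)\ge0$. The coordinates of $V$ are almost surely distinct, so $V_a>V_b$ whenever $a\ne b$.

The event $a\ne b$ has positive probability, because it contains a neighborhood of the point $V=(1,0,\dots,0)$, $G=(0,2/(s+s'),0,\dots,0)$. Thus $\mathbb E[V_{a(s)}]$ strictly decreases in $s$, and the bias strictly increases in $N$. Continuity follows from the almost sure uniqueness of $a(s)$ and dominated convergence, with bound $\max_a|V_a|$.

**Endpoints.** At $N=M$, the bias is $\mathbb E[\max_aV_a]-\max_a\mu_a$. This is positive because no coordinate of $V$ is almost surely the largest.

As $N\to0^+$, the action $a(s_N)$ tends almost surely to $\arg\max_aG_a$. This limit is independent of $V$ and takes each value $a$ with some probability $p_a>0$. By dominated convergence, the bias tends to $\sum_ap_a\mu_a-\max_a\mu_a$, which is negative unless all means agree. Continuity and strict monotonicity then give a unique zero. ∎

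**Agreement with the original formula.** Let $K=2$, $\Sigma=\sigma^2I$ and $\Delta=\mu_1-\mu_2>0$. Put $D=V_1-V_2$ and $D'=D+s_N(G_1-G_2)$. Then $D'\sim\mathcal N(\Delta,2\sigma^2/N)$ and $\mathbb E[D\mid D']=\Delta+\frac NM(D'-\Delta)$. Let $z=\sqrt N\Delta/(\sqrt2\sigma)$, and write $\phi$ and $\Phi$ for the standard normal density and distribution function. Then

$$
\mathrm{Bias}(N)=-\mathbb E\big[D\,\mathbf 1\{D'<0\}\big]=\frac{\sqrt{2N}}{M}\,\sigma\phi(z)-\Delta\big(1-\Phi(z)\big).
$$

So (5) coincides with the continuous extension used by Anonymous (2026), including its limit $-\Delta/2$ as $N\to0^+$.
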